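\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Frob}{\mathrm F}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{A Sharp Threshold for Maximum Likelihood in\\ Canonical Correlation Analysis with Partially Paired Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With paired Gaussian data, maximum likelihood canonical correlation analysis (CCA) is a singular value decomposition. Once both views also have unpaired observations, the likelihood can have several modes. We ask when it can still be maximized. Let $\mu$ be the smallest eigenvalue of the paired sample covariance after each view is whitened by its pooled covariance. If $\mu>1/2$, the likelihood has exactly one stationary point, which a convex program computes in polynomial time. The constant is sharp. For every $\eta>0$, it is NP-hard to approximate the maximum log-likelihood of data with $\mu>1/2-\eta$ to within a small constant per observed entry. We also show that data drawn from the model give a unimodal likelihood at nearly the smallest possible sample size. With $n$ pairs, $N$ unpaired observations and total dimension $d$, the stationary point is unique with high probability once $n\gtrsim d\{\log\log(16+N/n)\}^2$, for every positive-definite population covariance. The EM algorithm then converges to the global maximizer from every starting point.
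\end{abstract}

\section{Introduction}

Canonical correlation analysis \citep{Hotelling} describes the dependence between two views through their joint covariance matrix. Its maximum likelihood version therefore requires the maximum likelihood estimator (MLE) of that matrix. For paired Gaussian data the MLE is the sample covariance. If one view has additional observations, the likelihood factorizes and the MLE is still explicit \citep{Anderson,Yamada}. If both views do, this factorization is lost.

\citet{TranLi} treat the two-sided case with a one-step estimator of the canonical directions. They correct the paired estimate by solving two coupled linear equations, and obtain valid tests when the dimension is of smaller order than the paired sample size. Their analysis is local. The likelihood equations have the same coupled form, except that the coupling depends on the unknown covariance. This suggests a global question. How far can the pooled and paired covariances disagree before these equations acquire spurious solutions, and can the MLE still be found when they do?

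We consider $n$ pairs in $\R^p\times\R^q$, together with $N_X$ observations of $X$ alone and $N_Y$ of $Y$ alone, and put $d=p+q$. The difficulty is that the likelihood is in general concave in neither the covariance nor the precision matrix. To prove uniqueness, we must control every stationary point, including any that lie far from the truth.

\paragraph{Contributions.}
First, we give a convex relaxation of the likelihood problem. It is exact, and the stationary point is unique, whenever the statistic $\mu$ in \eqref{eq:mu} exceeds $1/2$ (Theorem~\ref{thm:unique}). Second, we show that uniqueness and tractability are lost at the same level. On data with $\mu>1/2-\eta$, even an additive error $cnd$ in the log-likelihood is NP-hard to achieve (Theorem~\ref{thm:hard}). This holds for well-conditioned data and any fixed positive unpaired fractions. Third, we prove that random data give a unique stationary point once $n/d$ exceeds a squared iterated logarithm of the unpaired sample size, with no condition on the population covariance (Theorem~\ref{thm:random}). Under the assumptions of \citet{TranLi}, $n\ge Cd$ suffices. No MLE exists for $n<d$.

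\paragraph{Likelihoods with incomplete data.}
\citet{Murray} gave a bivariate data set whose likelihood has two maxima, and \citet{Wu} studied convergence of the EM algorithm of \citet{DLR} to stationary points. For $p=q=1$ and unknown means, \citet{HS} proved that the likelihood equations generically have nine complex solutions. In simulations they consistently found a single real one when the model was correct. Theorem~\ref{thm:random} proves uniqueness in the parameter space for centered data in growing dimension. We are not aware of an earlier result of this kind for the two-sided pattern.

\paragraph{Linear covariance models.}
In the limit $N_X,N_Y\to\infty$ the marginal covariances are known, and the model is a linear covariance model. \citet{ZUR} show that such log-likelihoods are concave on $\{\Sigma\prec2S\}$, where $S$ is the sample covariance, and that this region typically contains the truth when $n\gtrsim d$. They do not exclude stationary points outside it. The closest precedent for our threshold is the classical cubic equation for a bivariate correlation with unit variances. It has several admissible roots only if $\tr S/2<1/2$ \citep[Theorem~3.1]{AZ}. Our results allow arbitrary dimensions and finite unpaired samples.

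\paragraph{Computational thresholds.}
A coincidence between a uniqueness threshold and the onset of hardness is well known for the hard-core model \citep{Weitz,Sly}, by unrelated arguments. Quadratic optimization over unitary or orthogonal matrices is hard to approximate in general \citep{BRS}, but we need a very restricted form of it. Our reduction uses expansion to make approximate commutation rigid, an idea from the theory of quantum expanders \citep{Hastings}.

\section{Setup and background}

\subsection{Preliminaries}
As in \citet{TranLi}, the working model is $N(0,\Sigma)$. Write $Z_i=(X_i^\top,Y_i^\top)^\top$ for the pairs and $W_k^U$ for the unpaired observations of view $W\in\{X,Y\}$. Put
\[
 S=\frac1n\sum_{i=1}^nZ_iZ_i^\top,\qquad
 V_W=\frac1n\sum_{k=1}^{N_W}W_k^U(W_k^U)^\top,\qquad
 r_W=\frac{N_W}n,\qquad \gamma_W=\frac{r_W}{1+r_W}.
\]
The pooled covariance is $M_W=(S_W+V_W)/(1+r_W)$, and $D_W=M_W-S_W$. We abbreviate $\alpha=1-\gamma_X$, $\beta=1-\gamma_Y$ and $w_W=r_W+1/2$. Matrix norms without subscripts are operator norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

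Up to a constant, the log-likelihood is $-nf(\Sigma)/2$, where
\[
 f(\Sigma)=\log\det\Sigma+\tr(\Sigma^{-1}S)
 +\sum_W\{r_W\log\det\Sigma_W+\tr(\Sigma_W^{-1}V_W)\},\qquad\Sigma\succ0.
\]
For $S\succ0$, let $\widehat\lambda_1$ be the largest canonical correlation of $S$, and define
\begin{equation}\label{eq:mu}
 \mu=\max\{t:S\succeq t\diag(M_X,M_Y)\},\qquad
 \epsilon=\max_W\|S_W^{-1/2}D_WS_W^{-1/2}\|.
\end{equation}
Invertible linear maps of the separate views preserve these three statistics and change $f$ by a constant.

Write $K=\Sigma^{-1}=\left(\begin{smallmatrix}K_X&B\\B^\top&K_Y\end{smallmatrix}\right)$ and $\Omega_W=\Sigma_W^{-1}$. Then
\begin{equation}\label{eq:schur}
 \Omega_X=K_X-BK_Y^{-1}B^\top,\qquad \Omega_Y=K_Y-B^\top K_X^{-1}B.
\end{equation}

\subsection{Likelihood equations with semi-paired data}
Let $P=r_X\Omega_X-\Omega_XV_X\Omega_X$ and $Q=r_Y\Omega_Y-\Omega_YV_Y\Omega_Y$. The gradient of $f$ is $K-KSK+\diag(P,Q)$. Thus $\Sigma$ is stationary exactly when
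\begin{equation}\label{eq:stat}
 S=\Sigma+\Sigma\diag(P,Q)\Sigma.
\end{equation}
At a given stationary point we may transform the views so that $\Sigma_X=I$ and $\Sigma_Y=I$. In these \emph{normalized coordinates}, $R=\Sigma_{XY}$ has norm less than one, $V_X=r_XI-P$ and $V_Y=r_YI-Q$. Equation \eqref{eq:stat} gives
\begin{equation}\label{eq:norm}
\begin{gathered}
 S_X=I+P+RQR^\top,\qquad S_Y=I+Q+R^\top PR,\qquad S_{XY}=R+PR+RQ,\\
 M_X=I+\alpha RQR^\top,\qquad M_Y=I+\beta R^\top PR.
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:coupled}
 P+\gamma_XRQR^\top=-D_X,\qquad Q+\gamma_YR^\top PR=-D_Y.
\end{equation}
The operator on the left is the adjoint of the one in the augmentation equations of \citet{TranLi}, restricted to quadratic functions. They evaluate it at the paired estimate. Here it depends on the unknown $\Sigma$.

\section{Methods}

\subsection{Convex relaxation}
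Averaging the logarithms of $\det K=\det K_X\det\Omega_Y=\det K_Y\det\Omega_X$ gives $f(\Sigma)=\mathcal F(K,\Omega_X,\Omega_Y)$, where
\begin{equation}\label{eq:F}
 \mathcal F(K,\Theta_X,\Theta_Y)=\tr(KS)-\frac12\sum_W\log\det K_W
 +\sum_W\{\tr(\Theta_WV_W)-w_W\log\det\Theta_W\}.
\end{equation}
This function is convex. We relax the identities $\Theta_W=\Omega_W$ to $\Theta_W\preceq\Omega_W$. By Schur complements, the result is the convex program
\begin{equation}\label{eq:program}
 \min_{K,\Theta_X,\Theta_Y\succ0}\mathcal F(K,\Theta_X,\Theta_Y)
 \quad\text{subject to}\quad K\succeq\diag(\Theta_X,0),\quad K\succeq\diag(0,\Theta_Y).
\end{equation}

\begin{proposition}[Global optimality certificate]\label{prop:cert}
Let $\Sigma^*$ be a stationary point of $f$ such that
\begin{equation}\label{eq:cert}
 \Upsilon_W:=w_W\Sigma_W^*-V_W\succ0,\qquad W=X,Y.
\end{equation}
Then $\Sigma^*$ is the unique MLE, and $(K^*,\Omega_X^*,\Omega_Y^*)$ is the unique solution of \eqref{eq:program}.
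\end{proposition}

\subsection{Unimodality and its threshold}
The certificate alone does not rule out other local optima. We rule them out by showing that every stationary point satisfies it.

\begin{theorem}[Unimodality]\label{thm:unique}
Let $S\succ0$ and $N_X,N_Y\ge0$. Suppose that
\[
 \text{\rm(a)}\quad\mu>1/2\qquad\text{or}\qquad
 \text{\rm(b)}\quad6\epsilon\le1-\widehat\lambda_1^2.
\]
Then $f$ has exactly one stationary point. It is the MLE, it is given by \eqref{eq:program}, and EM converges to it from every positive-definite starting point. For rational data and $\xi\in(0,1)$, a matrix $\Sigma$ with $f(\Sigma)\le\min f+\xi$ can be computed in time polynomial in the input length and $\log(1/\xi)$.
\end{theorem}

Both conditions can be checked from the data and involve no sampling assumption. Condition (b) covers strongly correlated views. Condition (a) is sharp in the following sense.

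\begin{theorem}[Hardness below one half]\label{thm:hard}
Fix $\eta\in(0,1/2)$ and rational numbers $r_X,r_Y>0$. Consider rational data sets with $p=q$, $N_W=r_Wn$, and
\[
 \mu>\tfrac12-\eta,\qquad\widehat\lambda_1<\eta,\qquad
 \tfrac14I\preceq S\preceq I,\qquad M_X,M_Y\preceq2I.
\]
\begin{enumerate}
\item[(i)] For every $p$, some such data set has exactly $2^p$ maximum likelihood estimates.
\item[(ii)] There is $c=c(\eta,r_X,r_Y)>0$ such that approximating $\min f$ to within $cd$ on this class is NP-hard. Hence so is finding $\Sigma$ with $f(\Sigma)\le\min f+cd/2$.
\end{enumerate}
\end{theorem}

The order of the error is optimal, since Lemma~\ref{lem:basic}(ii) gives $f(I)-\min f=O(d)$ on this class. The theorem applies, for example, when $99\%$ of the observations are paired.

A small example shows the transition. Take the four pairs $(\pm1,\pm1)$ and the unpaired values $a,a,-a,-a$ in each view, so that $\mu=2/(1+a^2)$. The stationary point is unique for $a^2<3$. For $a^2>3$, minimizing the terms of \eqref{eq:F} separately gives two MLEs, with variances $2a^2/3$ and correlation $\pm(1-3/a^2)^{1/2}$. The case $a=2$ is the example of \citet{Murray}.

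\subsection{How many paired observations are needed?}
Now suppose that all observations are independent, with $Z_i\sim N(0,\Sigma_0)$ and $W_k^U\sim N(0,\Sigma_{0,W})$. Let $\lambda_1$ be the largest canonical correlation of $\Sigma_0$, and put
\[
 \ell=\log_2\bigl(2+\min\{p,\ q,\ \log_2(1+r_X),\ \log_2(1+r_Y)\}\bigr).
\]

\begin{theorem}[Unimodality for random data]\label{thm:random}
There is an absolute constant $C$ such that the following hold for every $\Sigma_0\succ0$ and all $N_X,N_Y\ge0$.
\begin{enumerate}
\item[(i)] Let $0<t\le1/4$ and $n\ge Cd\ell^2/t^2$. With probability at least $1-6\exp\{-nt^2/(C\ell^2)\}$, the function $f$ has exactly one stationary point $\Sigma^*$, this point is the MLE, EM converges to it from every positive-definite starting point, and
\[
 (1-t)\Sigma^*\preceq\Sigma_0\preceq(1+t)\Sigma^*.
\]
\item[(ii)] If $n\ge Cd/(1-\lambda_1^2)^2$, then condition {\rm(b)} of Theorem~\ref{thm:unique} holds with probability at least $1-6\exp\{-n(1-\lambda_1^2)^2/C\}$.
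\item[(iii)] If $n<d$, the likelihood is almost surely unbounded.
\end{enumerate}
\end{theorem}

Thus the required number of pairs is of exact order $d$ if $\lambda_1$ is bounded away from one or if $\min(N_X,N_Y)=O(n)$. In every case it is of order at most $d\ell^2$. Part (i) allows the operator in \eqref{eq:coupled} to be nearly singular. Then $P$ and $Q$ can be large, and the proof shows that their contributions to \eqref{eq:stat} almost cancel. Parts (i) and (ii) use Gaussianity only through the concentration bounds \eqref{eq:event}.

\section{Discussion}
For partially paired Gaussian data, worst-case uniqueness and worst-case tractability both end at $\mu=1/2$. Under the sampling model, the likelihood is unimodal at sample sizes of nearly the same order as those needed for the MLE to exist.

We do not know whether the factor $\ell^2$ can be removed in general, and we have not optimized the constant in Theorem~\ref{thm:random}. Our uniqueness results assume a known mean. They also use the presence of only two views. With three scalar views, known unit variances and $S=tI$, several stationary points persist up to $t=9-6\sqrt2>1/2$ \citep[Section~4.1]{AZ}. It would be interesting to know whether uniqueness and tractability share a threshold for more views.

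\section*{AI Use Statement}
This manuscript, including its proofs, was produced by an AI system. No numerical experiments were run.

\appendix
\section{Technical lemmas}

\begin{lemma}[Stationary points]\label{lem:basic}
Let $S\succ0$.
\begin{enumerate}
\item[(i)] An MLE exists. If $f$ has only one stationary point, EM converges to it from every $\Sigma\succ0$.
\item[(ii)] Every stationary point satisfies $\Sigma\succeq S/(1+r_X+r_Y)$ and $\|K_W^{-1}\|\le\|K\|(\|S\|+\|V_W\|)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\Omega_W\preceq K_W$,
\[
 f(\Sigma)\ge\tr(KS)-\log\det K-(r_X+r_Y)d\log\max(1,\|K\|).
\]
The sublevel sets are therefore compact. The EM map is $\Sigma\mapsto\Sigma-\Sigma\nabla f(\Sigma)\Sigma/(1+r_X+r_Y)$. It is continuous and preserves positive definiteness. It strictly decreases $f$ at nonstationary points, because the M-step has a unique maximizer. By continuity it preserves the value of $f$ at any limit point of an EM sequence. All limit points are thus stationary, as in \citet{Wu}.

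(ii) We have $P\preceq r_X\Omega_X$ and $\diag(\Omega_X,0)\preceq K$, and similarly for $Y$. Hence $\diag(P,Q)\preceq(r_X+r_Y)K$, and \eqref{eq:stat} gives the first bound. The upper left block of $SK=I+\Sigma\diag(P,Q)$ reads $(SK)_X+V_X\Omega_X=(1+r_X)I$. For a unit vector $x$, both $\|K\binom x0\|^2$ and $\|\Omega_Xx\|^2$ are at most $\|K\|\,x^\top K_Xx$. Therefore
$1\le(\|S\|+\|V_X\|)^2\|K\|\,x^\top K_Xx$.
The argument for $Y$ is the same.
\end{proof}

\begin{lemma}[Two matrix series]\label{lem:series}
Let $0\preceq\Gamma\prec I$ and $\Delta=I-\Gamma$. Suppose that the spectrum of $\Delta$ meets $k_0$ of the intervals $(2^{-i-1},2^{-i}]$, $i\ge0$. For every square matrix $A$ of the same size,
\[
 \Big\|\sum_{k\ge0}\Delta^{1/2}\Gamma^kA\Gamma^k\Delta^{1/2}\Big\|\le\|A\|,\qquad
 \Big\|\sum_{k\ge0}\Delta\Gamma^kA\Gamma^k\Big\|\le(7+\log_2k_0)\|A\|.
\]
\end{lemma}

\begin{proof}
The first bound follows from Cauchy--Schwarz and $\sum_k\Delta\Gamma^{2k}\preceq I$.

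Call the second sum $U$. Shifting the index gives $U=A-\sum_k\Gamma^{k+1}A\Gamma^k\Delta$. Let $E_i$ be the spectral projection of $\Delta$ for the $i$-th interval. Then $\|\Delta E_i\|\le2^{-i}$ and $\sum_k\|\Gamma^kE_i\|\le2^{i+1}$. The two expressions for $U$ give
\[
 \|E_iUE_j\|\le2^{1-|i-j|}\|A\|\quad(i\ge j),\qquad
 \|E_i(U-A)E_j\|\le2^{1-|i-j|}\|A\|\quad(i<j).
\]
The norm of a single block diagonal $i-j=\text{const}$ is the largest norm of its blocks. Summing over these diagonals yields $\|U-\sum_{i<j}E_iAE_j\|\le6\|A\|$.

We finish with the usual bound for triangular truncation \citep{KP}. Bisect the $k_0$ indices recursively. This writes $\sum_{i<j}E_iAE_j$ as a sum of $\lceil\log_2k_0\rceil$ matrices. Each consists of rectangular pieces of $A$ with disjoint rows and columns, and so has norm at most $\|A\|$.
\end{proof}

\section{Unimodality for fixed data}

\subsection{Proof of Proposition~\ref{prop:cert}}
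\begin{proof}
Define
\[
 \mathcal L(K)=\tr(KS)-\frac12\sum_W\log\det K_W-\sum_W\tr(\Upsilon_W\Omega_W).
\]
The Schur complements \eqref{eq:schur} are matrix concave in $K$, so $\mathcal L$ is convex. It is in fact strictly convex. Along a segment on which $K_X$ or $K_Y$ varies, a log-determinant term is strictly convex. If only $B$ varies, the term $\tr(\Upsilon_XBK_Y^{-1}B^\top)$ is strictly convex.

Substituting $V_W=w_W\Sigma_W^*-\Upsilon_W$ in \eqref{eq:F} gives
\begin{equation}\label{eq:split}
 \mathcal F=\mathcal L(K)+\sum_W\tr\{\Upsilon_W(\Omega_W-\Theta_W)\}
 +\sum_Ww_W\{\tr(\Theta_W\Sigma_W^*)-\log\det\Theta_W\}.
\end{equation}
The middle sum is nonnegative on the feasible set. The last sum is uniquely minimized at $\Theta_W=\Omega_W^*$. Setting $\Theta_W=\Omega_W$, we see that $f(K^{-1})-\mathcal L(K)$ is minimized at $K^*$. Since $f$ is stationary there, $\nabla\mathcal L(K^*)=0$, and $K^*$ is the unique minimizer of $\mathcal L$. All three parts of \eqref{eq:split} are therefore simultaneously minimized exactly at $(K^*,\Omega_X^*,\Omega_Y^*)$. Each $\Sigma\succ0$ gives a feasible point with value $f(\Sigma)$, so $\Sigma^*$ is the unique MLE.
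\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}
\begin{proof}
Take any stationary point and use normalized coordinates. There $\Upsilon_X=P+I/2$ and $\Upsilon_Y=Q+I/2$. We show that
\begin{equation}\label{eq:margin}
 \Upsilon_W\succeq\tau\Sigma_W,\qquad W=X,Y,
\end{equation}
with $\tau=\mu-1/2$ under (a) and $\tau=1/10$ under (b). Proposition~\ref{prop:cert} and Lemma~\ref{lem:basic}(i) then give every assertion except the running time.

\paragraph{Condition (a).}
We have $K_X=(I-RR^\top)^{-1}\succeq I$, and the first block row of $K$ is $K_X(I,-R)$. The analogous formulas hold for $Y$. The diagonal blocks of $KSK=K+\diag(P,Q)$ therefore satisfy
\begin{align}
 K_X+P&\succeq\mu K_X(M_X+RM_YR^\top)K_X,\label{eq:PX}\\
 K_Y+Q&\succeq\mu K_Y(M_Y+R^\top M_XR)K_Y.\label{eq:QY}
\end{align}
Since $K_X\{I-(RR^\top)^2\}K_X=2K_X-I$, inequality \eqref{eq:PX} gives the implication
\begin{equation}\label{eq:imp}
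 M_X+RM_YR^\top\succeq I-(RR^\top)^2
 \quad\Longrightarrow\quad
 P\succeq(2\mu-1)K_X-\mu I\succeq(\mu-1)I.
\end{equation}
The same implication holds with the views exchanged. We verify the two hypotheses in turn.

By symmetry assume $\alpha\le\beta$. From \eqref{eq:norm}, $Q=S_Y-I-(M_Y-I)/\beta$, so
\[
 \alpha Q+M_Y=\alpha S_Y+(1-\alpha/\beta)M_Y+\alpha(1/\beta-1)I\succeq0.
\]
Hence $M_X+RM_YR^\top=I+R(\alpha Q+M_Y)R^\top\succeq I$, and \eqref{eq:imp} gives $P\succeq(\mu-1)I$.

It follows from \eqref{eq:norm} that $M_Y\succeq I-R^\top R/2\succeq I/2$. Now \eqref{eq:QY} gives $Q\succeq K_Y^2/4-K_Y\succeq-I$, and then \eqref{eq:norm} gives $M_X\succeq I-RR^\top$. Consequently
\[
 M_Y+R^\top M_XR\succeq I+\tfrac12R^\top R-(R^\top R)^2.
\]
The exchanged form of \eqref{eq:imp} yields $Q\succeq(\mu-1)I$.

\paragraph{Condition (b).}
Let $\rho=\|R\|$, and take unit vectors $x,y$ with $Ry=\rho x$ and $R^\top x=\rho y$. Put $a=x^\top Px$, $b=y^\top Qy$ and $s=x^\top S_Xx+y^\top S_Yy$. By \eqref{eq:coupled},
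\[
 (1-\gamma_X\gamma_Y\rho^4)(a+b)
 =-(1-\gamma_Y\rho^2)x^\top D_Xx-(1-\gamma_X\rho^2)y^\top D_Yy.
\]
Both coefficients on the right are at most $1-\gamma_X\gamma_Y\rho^4$ in absolute value, so $|a+b|\le\epsilon s$. By \eqref{eq:norm}, $s=2+(1+\rho^2)(a+b)$ and
\[
 \widehat\lambda_1s\ge2x^\top S_{XY}y=\rho\{s+(1-\rho^2)(a+b)\}\ge\rho\{1-\epsilon(1-\rho^2)\}s.
\]
Squaring gives $1-\widehat\lambda_1^2\le(1+2\epsilon)(1-\rho^2)$. As $\epsilon\le1/6$, condition (b) implies $\epsilon\le2(1-\rho^2)/9$.

Let $u=\max(\|P\|,\|Q\|)$. Then $\|D_W\|\le\epsilon\|S_W\|\le\epsilon(1+2u)$, and \eqref{eq:coupled} gives $(1-\rho^2)u\le\epsilon(1+2u)$. Thus $u\le2/5$, which proves \eqref{eq:margin}.

\paragraph{Running time.}
Below, $\mathrm{poly}$ denotes a polynomial in the input length. We have $\tau\ge2^{-\mathrm{poly}}$, because under (a) the rational matrix $S-\diag(M_X,M_Y)/2$ is positive definite. Lemma~\ref{lem:basic}(ii) gives $\Sigma^*\succeq2^{-\mathrm{poly}}I$. With $t_0=\tr S+\tr V_X+\tr V_Y$, the inequality $f(\Sigma^*)\le f(t_0I)\le\mathrm{poly}$ then gives $\Sigma^*\preceq2^{\mathrm{poly}}I$.

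We may therefore restrict all eigenvalues in \eqref{eq:program} to $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. The resulting convex body is defined by linear matrix inequalities and contains a ball of constant radius around $(2I,I,I)$. On it, $\mathcal F$ is $2^{\mathrm{poly}}$-Lipschitz. The ellipsoid method \citep{GLS} finds a feasible point with $\mathcal F\le\min f+\xi'$ in time polynomial in the input length and $\log(1/\xi')$. Since $V_W\preceq(w_W/\tau)\Upsilon_W$, equation \eqref{eq:split} shows that at this point
\[
 f(K^{-1})-\mathcal F\le\sum_W\tr\{V_W(\Omega_W-\Theta_W)\}\le\xi'\max_Ww_W/\tau.
\]
It suffices to take $\xi'=2^{-\mathrm{poly}}\xi$.
\end{proof}

\section{Hardness below the threshold}

\subsection{A quadratic problem over six orthogonal matrices}
For $p=6m$, partition $p\times p$ matrices into blocks of size $m\times m$. Let $\mathcal O$ be the group of block-diagonal orthogonal matrices $\mathbf O=\diag(O_1,\ldots,O_6)$, and put
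\[
 \OPT(H)=\max_{\mathbf O\in\mathcal O}\tr\{(H\mathbf O)^2\}.
\]
We use two published results. First, there is $c_1>0$ such that approximating the maximum cut of a cubic graph on $\nu$ vertices to within $c_1\nu$ is NP-hard \citep{AK}. Second, let $\mathcal G$ be the group $\mathrm{SL}_2$ over a finite field of prime order, with generators $a_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $a_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Selberg's theorem \citep[Section~4.4]{Lubotzky} gives an absolute constant $C_1$ such that every $\varphi:\mathcal G\to\R$ with mean $\bar\varphi$ satisfies
\begin{equation}\label{eq:expander}
 \sum_g\{\varphi(g)-\bar\varphi\}^2\le C_1\sum_{j=1}^2\sum_g\{\varphi(a_jg)-\varphi(g)\}^2.
\end{equation}

\begin{lemma}[Six-block problem]\label{lem:six}
There is an absolute constant $c_*>0$ such that approximating $\OPT(H)$ to within $c_*p$ is NP-hard for rational $H$ with zero diagonal blocks and $\|H\|\le1$.
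\end{lemma}

\begin{proof}
Take a cubic graph on $\{1,\ldots,\nu\}$ with maximum cut $\mathrm{MC}$. All constants in this proof are absolute.

\paragraph{Labels for the vertices.}
By Bertrand's postulate, choose $\mathcal G$ with $|\mathcal G|=O(\log\nu)$ and $\nu|\mathcal G|\exp(-|\mathcal G|/24)<1$. We construct maps $\chi_v:\mathcal G\to\{\pm1\}$ such that
\begin{equation}\label{eq:code}
 \#\{g:\chi_v(g)\ne\chi_u(gh)\}\ge|\mathcal G|/12\qquad\text{whenever }(u,h)\ne(v,1).
\end{equation}
By symmetry it suffices to treat $u\le v$. Given $\chi_1,\ldots,\chi_{v-1}$, draw $\chi_v$ uniformly. For $u<v$, the count is a sum of $|\mathcal G|$ independent fair bits. For $u=v$ and $h\ne1$, the cycles of $g\mapsto gh$ contain at least $|\mathcal G|/3$ disjoint pairs $\{g,gh\}$, and these contribute independent fair bits. By Hoeffding's inequality, each condition fails with probability at most $\exp(-|\mathcal G|/24)$. A valid $\chi_v$ therefore exists. Exhaustive search finds one among $2^{|\mathcal G|}=\nu^{O(1)}$ candidates.

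\paragraph{Rigidity.}
Let $m=\nu|\mathcal G|$, and index coordinates by $(v,g)$. Put $U_0=\diag\{\chi_v(g)\}$. For $j=1,2$, let $U_j$ be the permutation matrix of $(v,g)\mapsto(v,a_jg)$. For an orthogonal $m\times m$ matrix $O$, set
\[
 \mathcal E(O)=\sum_{j=0}^2\|U_jO-OU_j\|_{\Frob}^2.
\]
We claim that
\begin{equation}\label{eq:rigid}
 \min_{s\in\{\pm1\}^\nu}\|O-\diag(s)\otimes I\|_{\Frob}^2\le C\mathcal E(O).
\end{equation}
The functions $\varphi_{vuh}(g)=O_{(v,g),(u,gh)}$ partition the entries of $O$. Replace each by its mean to obtain $\bar O$. By \eqref{eq:expander}, $\|O-\bar O\|_{\Frob}^2\le C_1\mathcal E(O)$. Together with \eqref{eq:code}, this gives
\[
 \frac13\sum_v\sum_{(u,h)\ne(v,1)}|\mathcal G|\,\bar\varphi_{vuh}^{\,2}
 \le\|U_0\bar O-\bar OU_0\|_{\Frob}^2\le C\mathcal E(O).
\]
Thus $O$ is within $C\mathcal E(O)^{1/2}$ of $\diag(x)\otimes I$, where $x_v=\bar\varphi_{vv1}$. A nearest orthogonal matrix to $\diag(x)\otimes I$ is obtained by replacing each $x_v$ by its sign. The triangle inequality proves \eqref{eq:rigid}.

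\paragraph{One orthogonal matrix.}
Let $A$ be the Kronecker product of the adjacency matrix with $I_{|\mathcal G|}$, so that $\|A\|\le3$. For an integer $L\ge1$, define
\[
 \Psi(O)=-\tr(AOAO^\top)+2L\sum_{j=0}^2\tr(U_jOU_j^\top O^\top)
 =6Lm-\tr(AOAO^\top)-L\mathcal E(O).
\]
The matrices $\diag(s)\otimes I$ have $\mathcal E=0$, and the maximum of $\Psi$ over them is $6Lm+|\mathcal G|(4\,\mathrm{MC}-3\nu)$. On orthogonal matrices, $\tr(AOAO^\top)$ is $18\sqrt m$-Lipschitz in Frobenius norm. By \eqref{eq:rigid} and $\sup_z(C\sqrt m\,z-Lz^2)=C^2m/(4L)$,
\begin{equation}\label{eq:one}
 \max_O\Psi(O)=6Lm+|\mathcal G|(4\,\mathrm{MC}-3\nu)+O(m/L).
\end{equation}

\paragraph{Six orthogonal matrices.}
If $H$ has zero diagonal blocks, then
\[
 \tfrac12\tr\{(H\mathbf O)^2\}=\sum_{a<b}\tr(H_{ab}O_bH_{ba}O_a).
\]
Consider the nine edges $(a,b)$ with $a\le3<b$, and fix a spanning tree among them. On its five edges put $H_{ab}=L^3I$ and $H_{ba}=I$. They contribute $5L^3m-L^3z^2/2$, where $z^2$ is the sum of $\|O_a^\top-O_b\|_{\Frob}^2$ over the tree.

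The function $\Psi$ is a sum of four terms $\tr(A'OA''O^\top)$ with $\|A'\|\|A''\|\le9L$. Assign one to each remaining edge by setting $H_{ab}=A'$ and $H_{ba}=A''$. Set all other blocks to zero. Every $O_a^\top$ with $a\le3$ and every $O_b$ with $b>3$ is within $\sqrt5z$ of $O_4$. These four edges therefore contribute $\Psi(O_4)+O(L\sqrt m\,z)$. As $z=0$ is attainable for any $O_4$,
\[
 \tfrac12\OPT(H)=5L^3m+\max_O\Psi(O)+O(m/L).
\]
Choose the constant $L$ so that this error and the error in \eqref{eq:one} total at most $c_1m$. An approximation of $\OPT(H)$ to within $c_1m$ then determines $\mathrm{MC}$ to within $c_1\nu$. Finally, $\|H\|$ is bounded by a constant, and we rescale.
\end{proof}

\subsection{Second-order expansion of the likelihood}
Fix distinct positive rationals $t_1,\ldots,t_6$ with $t_a^2\le\eta$. For $H$ as in Lemma~\ref{lem:six}, put
\[
 \Lambda=\diag(t_1I_m,\ldots,t_6I_m),\qquad\Omega_0=I-\Lambda^2,\qquad G=(\Lambda\Omega_0)^{-1}H.
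\]
For small $\delta\ge0$, consider the sufficient statistics
\begin{equation}\label{eq:instance}
 S_X=S_Y=\tfrac12I,\qquad S_{XY}=\tfrac\delta2(\Omega_0G-G\Omega_0),\qquad V_W=w_W\Omega_0^{-1}.
\end{equation}
In the rest of this appendix, constants and the meaning of ``small'' may depend on $r_X,r_Y$, $\eta$ and the $t_a$, but not on $p$, $H$ or $\delta$.

Define the residuals
\[
 E_1=K_X-I,\quad E_2=K_Y-I,\quad
 E_3=\Omega_0^{-1/2}\Omega_X\Omega_0^{-1/2}-I,\quad
 E_4=\Omega_0^{-1/2}\Omega_Y\Omega_0^{-1/2}-I
\]
and the weights $(\omega_1,\ldots,\omega_4)=(1/2,1/2,w_X,w_Y)$. Let $\phi(E)=\tr E-\log\det(I+E)$, which is positive unless $E=0$. Then \eqref{eq:F} becomes
\begin{equation}\label{eq:exact}
 f=f_0+\sum_{i=1}^4\omega_i\phi(E_i)+\delta\langle G,\Omega_0B-B\Omega_0\rangle,
\end{equation}
where $f_0=p+(w_X+w_Y)(p-\log\det\Omega_0)$.

\begin{lemma}[Expansion of the optimal value]\label{lem:expand}
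Let $\kappa=\sum_i(4\omega_i)^{-1}\ge1$. There is a number $\Phi_0$, computable from $H$ in polynomial time, such that for small $\delta$,
\[
 \min f=f_0-\delta^2\{\Phi_0+\kappa\OPT(H)\}+O(\delta^3p).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:schur}, $\Omega_XK_X^{-1}B=BK_Y^{-1}\Omega_Y$. Equivalently,
\begin{equation}\label{eq:comm}
 \Omega_0B-B\Omega_0
 =BK_Y^{-1}(\Omega_0^{1/2}E_4\Omega_0^{1/2}-E_2\Omega_0)
 -(\Omega_0^{1/2}E_3\Omega_0^{1/2}-\Omega_0E_1)K_X^{-1}B.
\end{equation}
For $\mathbf O\in\mathcal O$, put $B_0=\Lambda\mathbf O^\top$ and
\[
 F_1=\Omega_0GB_0^\top,\quad F_2=-B_0^\top G\Omega_0,\quad
 F_3=-\Omega_0^{1/2}GB_0^\top\Omega_0^{1/2},\quad
 F_4=\Omega_0^{1/2}B_0^\top G\Omega_0^{1/2}.
\]
The matrices $J_i=(F_i+F_i^\top)/2$ have bounded norm and zero diagonal blocks. Since $\mathbf O$ commutes with $\Lambda$ and $\Omega_0$, each $F_i$ is similar to $\pm H\mathbf O$, and $\|F_i\|_{\Frob}$ does not depend on $\mathbf O$. Using $\|J_i\|_{\Frob}^2=(\|F_i\|_{\Frob}^2+\tr F_i^2)/2$, we obtain
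\[
 \Phi(\mathbf O):=\sum_i\frac{\|J_i\|_{\Frob}^2}{2\omega_i}=\Phi_0+\kappa\tr\{(H\mathbf O)^2\},
 \qquad\Phi_0=\sum_i\frac{\|F_i\|_{\Frob}^2}{4\omega_i}.
\]

Write $z^2=\sum_i\|E_i\|_{\Frob}^2$. Suppose that
\begin{equation}\label{eq:near}
 \|K\|+\|K_X^{-1}\|+\|K_Y^{-1}\|\le C,\qquad z+\|B-B_0\|_{\Frob}\le C\delta\sqrt p.
\end{equation}
Then $BK_Y^{-1}$ and $K_X^{-1}B$ are within $O(\delta\sqrt p)$ of $B_0$ in Frobenius norm. Replace them by $B_0$ in \eqref{eq:comm}, and use $|\langle G,A'A''\rangle|\le\|G\|\|A'\|_{\Frob}\|A''\|_{\Frob}$. Equation \eqref{eq:exact} becomes
\begin{equation}\label{eq:lin}
 f=f_0+\sum_i\{\omega_i\phi(E_i)+\delta\langle J_i,E_i\rangle\}+O(\delta^3p).
\end{equation}

\paragraph{Lower bound.}
Take a minimizer of $f$. Lemma~\ref{lem:basic}(ii) gives the first part of \eqref{eq:near}. Hence $E_i\preceq CI$ and $\phi(E_i)\ge c\|E_i\|_{\Frob}^2$. Also, \eqref{eq:comm} gives $\|\Omega_0B-B\Omega_0\|_{\Frob}\le Cz$. The point $K_X=K_Y=I$, $B=\Lambda$ has value $f_0$. Comparing with it in \eqref{eq:exact} yields $cz^2\le C\delta\sqrt p\,z$, so $z\le C\delta\sqrt p$.

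The $(a,b)$ block of $\Omega_0B-B\Omega_0$ is $(t_b^2-t_a^2)B_{ab}$. Thus the block-diagonal part $B'$ of $B$ satisfies $\|B-B'\|_{\Frob}\le Cz$. From $BK_Y^{-1}B^\top=K_X-\Omega_X$ we get $\|B'B'^\top-\Lambda^2\|_{\Frob}\le Cz$. Replace each singular value $\sigma$ of $B_{aa}$ by $t_a$, and note that $|\sigma-t_a|\le|\sigma^2-t_a^2|/t_a$. This produces $\mathbf O\in\mathcal O$ with $\|B-B_0\|_{\Frob}\le Cz$, so \eqref{eq:near} holds.

For small $\delta$, the minimum of $\omega_i\phi(E)+\delta\langle J_i,E\rangle$ over $E\succ-I$ is attained at $I+E=(I+\delta J_i/\omega_i)^{-1}$. It equals
\[
 -\omega_i\phi(\delta J_i/\omega_i)=-\frac{\delta^2\|J_i\|_{\Frob}^2}{2\omega_i}+O(\delta^3p).
\]
By \eqref{eq:lin}, $\min f\ge f_0-\delta^2\max_{\mathbf O}\Phi(\mathbf O)-C\delta^3p$.

\paragraph{Upper bound.}
Fix $\mathbf O$. Take $E_i=-\delta J_i/\omega_i$ for $i=1,2$, and $B=B_0+\delta B_1\mathbf O^\top$, where $B_1$ has bounded norm and is chosen below. For small $\delta$ this defines $K\succ0$. Up to errors $O(\delta^2)$ in operator norm, \eqref{eq:schur} gives
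\begin{align*}
 \Omega_X-\Omega_0&=E_1+B_0E_2B_0^\top-\delta(B_1\Lambda+\Lambda B_1^\top),\\
 \Omega_Y-\Omega_0&=E_2+B_0^\top E_1B_0-\delta\,\mathbf O(\Lambda B_1+B_1^\top\Lambda)\mathbf O^\top.
\end{align*}
To obtain $E_i=-\delta J_i/\omega_i+O(\delta^2)$ for $i=3,4$, it therefore suffices to solve
\[
 B_1\Lambda+\Lambda B_1^\top=A',\qquad\Lambda B_1+B_1^\top\Lambda=A''
\]
for certain symmetric matrices $A',A''$ with bounded norm and zero diagonal blocks. A bounded solution is
\[
 (B_1)_{aa}=0,\qquad(B_1)_{ab}=\frac{t_bA'_{ab}-t_aA''_{ab}}{t_b^2-t_a^2}\quad(a\ne b).
\]
Now \eqref{eq:near} holds, and \eqref{eq:lin} gives $f=f_0-\delta^2\Phi(\mathbf O)+O(\delta^3p)$. Maximizing $\Phi$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
The statistics \eqref{eq:instance} satisfy $\|S-I/2\|\le C\delta$ and $M_W\preceq\Omega_0^{-1}\preceq(1-\eta)^{-1}I$. Thus $\widehat\lambda_1\le2C\delta$ and $\mu\ge(1/2-C\delta)(1-\eta)$. All the conditions of the theorem hold for small $\delta$.

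For rational $\delta$, these statistics come from a rational data set that can be constructed in polynomial time. Indeed, a positive rational $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, as the binary expansion of $ab$ shows. Apply this to the pivots of an $LDL^\top$ factorization. Each of $S,V_X,V_Y$ becomes a sum of polynomially many matrices $xx^\top$ with rational $x$. Choose a perfect square $n$ of polynomial size such that $n$, $r_Xn$ and $r_Yn$ are integers exceeding the numbers of terms. Multiply the vectors by $\sqrt n$ and append zero vectors.

For (ii), fix a rational $\delta>0$ so small that the remainder in Lemma~\ref{lem:expand} is at most $c_*\delta^2p/3$. An approximation of $\min f$ to within $c_*\delta^2p/3$ then determines $\OPT(H)$ to within $c_*p$. Lemma~\ref{lem:six} proves the claim with $c=c_*\delta^2/6$.

For (i), take $\delta=0$, and let $\Lambda$ instead be a $p\times p$ diagonal matrix with distinct rational entries in $(0,\sqrt\eta\,]$. The two paragraphs above on the statistics and identity \eqref{eq:exact} still apply. The minimizers are therefore given by $K_X=K_Y=I$ and $BB^\top=B^\top B=\Lambda^2$. Such a $B$ commutes with $\Lambda^2$, so it is diagonal with entries $\pm\Lambda_{ii}$. There are exactly $2^p$ choices.
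\end{proof}

\section{Unimodality for random data}

\subsection{Concentration}
For $0<e\le1$, consider the event
\begin{equation}\label{eq:event}
 \pm(S-\Sigma_0)\preceq e\Sigma_0,\qquad
 \pm(V_W-r_W\Sigma_{0,W})\preceq e\sqrt{1+r_W}\,\Sigma_{0,W}\quad(W=X,Y).
\end{equation}
Let $z_1,\ldots,z_N$ be independent standard Gaussian vectors of dimension at most $d$, and let $u=\sqrt d+s$ with $s\ge0$. The singular value bounds of \citet[Theorem~II.13]{DS} imply that $\|\sum_iz_iz_i^\top-NI\|\le2u\sqrt N+u^2$ with probability at least $1-2\exp(-s^2/2)$. For $N<d$ the lower deviation bound is automatic. Apply this to the three samples with $s=e\sqrt n/6$. If $n\ge36d/e^2$, then \eqref{eq:event} holds with probability at least $1-6\exp(-ne^2/72)$.

\subsection{A bound for all stationary points}
For any $\Sigma\succ0$, define the isometry $J_X=\Sigma^{1/2}\binom I0\Sigma_X^{-1/2}$, and define $J_Y$ similarly. Let $\Pi_W=J_WJ_W^\top$, $\Pi_W^\perp=I-\Pi_W$ and $\cP_WA=\Pi_WA\Pi_W$. Put
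\[
 T=\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2},\qquad
 \widetilde S=\Sigma^{-1/2}S\Sigma^{-1/2},\qquad
 \widetilde V_W=J_W\Sigma_W^{-1/2}V_W\Sigma_W^{-1/2}J_W^\top.
\]
The sampling errors are $\Xi_0=\widetilde S-T$ and $\Xi_W=\widetilde V_W-r_W\cP_WT$. Since $J_W^\top TJ_W=\Sigma_W^{-1/2}\Sigma_{0,W}\Sigma_W^{-1/2}$, the event \eqref{eq:event} gives, simultaneously for all $\Sigma$,
\begin{equation}\label{eq:noise}
 \|\Xi_0\|\le\zeta,\qquad\|\Xi_W\|\le\zeta\sqrt{1+r_W},\qquad\text{where }\zeta=e\|T\|.
\end{equation}

\begin{lemma}[Localization]\label{lem:local}
On the event \eqref{eq:event}, every stationary point satisfies $\|T-I\|\le200\,\ell e\|T\|$.
\end{lemma}

\begin{proof}
Let $\widetilde P=r_X\Pi_X-\widetilde V_X=-r_X\cP_X(T-I)-\Xi_X$, and define $\widetilde Q$ similarly. Equation \eqref{eq:stat} says that $T-I=\widetilde P+\widetilde Q-\Xi_0$. Substitution gives
\[
 \widetilde P+\gamma_X\cP_X\widetilde Q=\gamma_X\cP_X\Xi_0-\alpha\Xi_X,\qquad
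 \widetilde Q+\gamma_Y\cP_Y\widetilde P=\gamma_Y\cP_Y\Xi_0-\beta\Xi_Y.
\]
Put $\Gamma=\sqrt{\gamma_X\gamma_Y}\,\Pi_X\Pi_Y\Pi_X$, $\Delta=I-\Gamma$, and
\begin{equation}\label{eq:D}
 \mathcal DA=A-\gamma_Y\cP_YA=\Pi_Y^\perp A+\Pi_YA\Pi_Y^\perp+\beta\cP_YA.
\end{equation}
Eliminating $\widetilde Q$ and using $\widetilde P=\cP_X\widetilde P$, we find
\begin{align}
 \widetilde P-\Gamma\widetilde P\Gamma&=\gamma_X\cP_X(\mathcal D\Xi_0+\beta\Xi_Y)-\alpha\Xi_X,\label{eq:stein}\\
 T-I&=\mathcal D\widetilde P-\mathcal D\Xi_0-\beta\Xi_Y.\label{eq:T}
\end{align}
We have $\Delta\succeq\Pi_X\Pi_Y^\perp\Pi_X$ and $\Delta\succeq(1-\sqrt{\gamma_X\gamma_Y})I\succeq\frac12\max(\alpha,\beta)I$. Therefore
\begin{equation}\label{eq:Delta}
 \|\Pi_Y^\perp\Pi_X\Delta^{-1/2}\|\le1,\qquad
 \max(\alpha,\beta)^{1/2}\|\Delta^{-1/2}\|\le\sqrt2.
\end{equation}
Also, \eqref{eq:noise} gives $\|\alpha\Xi_X\|\le\zeta\sqrt\alpha$ and $\|\beta\Xi_Y\|\le\zeta\sqrt\beta$.

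Expand $\mathcal D\Xi_0$ by \eqref{eq:D}, so that the right side of \eqref{eq:stein} has five terms. By \eqref{eq:Delta}, the term $\gamma_X\Pi_X\Pi_Y\Xi_0\Pi_Y^\perp\Pi_X$ equals $A_2\Delta^{1/2}$ with $\|A_2\|\le\zeta$. The other four sum to $\Delta^{1/2}A_1$ with $\|A_1\|\le(1+3\sqrt2)\zeta\le6\zeta$. Since $\|\Gamma\|<1$, iterating \eqref{eq:stein} gives
\[
 \Delta^{1/2}\widetilde P=\sum_{k\ge0}\Delta\Gamma^kA_1\Gamma^k
 +\sum_{k\ge0}\Delta^{1/2}\Gamma^kA_2\Gamma^k\Delta^{1/2}.
\]
The matrix $\Gamma$ has rank at most $\min(p,q)$, and $\Delta\succeq I/\{2(1+r_W)\}$ for both views. Hence the spectrum of $\Delta$ meets at most $2^\ell$ dyadic intervals. Lemma~\ref{lem:series} yields $\|\Delta^{1/2}\widetilde P\|\le(43+6\ell)\zeta$.

Finally, \eqref{eq:D} and \eqref{eq:Delta} give $\|\mathcal D\widetilde P\|\le4\|\Delta^{1/2}\widetilde P\|$. By \eqref{eq:T} and $\ell\ge1$,
\[
 \|T-I\|\le4(43+6\ell)\zeta+3\zeta\le200\,\ell\zeta.\qedhere
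\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
\begin{proof}
(i) Work on \eqref{eq:event} with $e=t/(250\ell)$. This event has the stated probability, and on it $S\succ0$. By Lemma~\ref{lem:local}, every stationary point has $\|T-I\|\le\frac45t(1+\|T-I\|)$, and hence $\|T-I\|\le t$. This is the claimed two-sided bound. In particular, all stationary points lie in the convex set
\[
 \mathcal B=\{\Sigma:\tfrac34\Sigma\preceq\Sigma_0\preceq\tfrac54\Sigma\}.
\]
At any $\Sigma\in\mathcal B$ we have $2T-I\succeq I/2$ and $\zeta<1/12$. For symmetric $H$, the second derivative of $f$ in the direction $\Sigma^{1/2}H\Sigma^{1/2}$ is
\[
 \tr\{H^2(2\widetilde S-I)\}+\sum_W\tr\{(\cP_WH)^2(2\widetilde V_W-r_W\Pi_W)\}.
\]
By \eqref{eq:noise}, $2\widetilde S-I\succeq(1/2-2\zeta)I$ and
\[
 2\widetilde V_W-r_W\Pi_W\succeq\{r_W/2-2\zeta(1+r_W)\}\Pi_W\succeq-2\zeta\Pi_W.
\]
The second derivative is thus at least $(1/2-6\zeta)\|H\|_{\Frob}^2$. So $f$ is strictly convex on $\mathcal B$ and has at most one stationary point. Lemma~\ref{lem:basic}(i) gives existence and the convergence of EM.

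(ii) Work on \eqref{eq:event} with $e=(1-\lambda_1^2)/25$. Then $\pm(M_W-\Sigma_{0,W})\preceq2e\Sigma_{0,W}$, so
\[
 6\epsilon\le\frac{18e}{1-e}\le\frac34(1-\lambda_1^2).
\]
The number $1-\lambda_1^2$ is the minimum of $\binom xy^{\!\top}\Sigma_0\binom xy\big/x^\top\Sigma_{0,X}x$ over $x\ne0$ and $y$. The same formula holds for $S$. Therefore
\[
 1-\widehat\lambda_1^2\ge\frac{1-e}{1+e}(1-\lambda_1^2)\ge\frac{12}{13}(1-\lambda_1^2)\ge6\epsilon.
\]

(iii) If $n<d$, the kernel of $S$ almost surely contains a unit vector $z$ whose two blocks are both nonzero. Take $K=I+szz^\top$ and let $s\to\infty$. The term $\tr(KS)$ is constant, and both marginal covariances have positive-definite limits. Since $\log\det\Sigma=-\log(1+s)$, we obtain $f\to-\infty$.
\end{proof}

\end{document}
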